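\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\renewcommand{\theassum}{\Alph{assum}}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}

\title{Convergence of Derivative-Free Adaptive Sampling Methods\\
via a Single Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the linear convergence theorem of
Bollapragada, Karamanli, and Wild \cite{BKW} for derivative-free optimization
with adaptive sampling, and of the complexity theorems that accompany it. The
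original proof treats five gradient estimators in turn. We reduce all five to a
single difference quotient, and never compute the variance due to the random
directions. The assumptions, step sizes, and rates are those of \cite{BKW}. The
convergence neighborhoods are the same for the three finite difference methods
and smaller for the two smoothing methods. The same reduction lowers the sample
complexity bound for the smoothing methods by a factor of the dimension.
\end{abstract}

\section{Introduction}

We analyze iterative methods for the problem
\begin{equation}\label{eq:problem}
  \min_{x\in\R^d} F(x)=\E_\zeta[f(x,\zeta)],
\end{equation}
in which an oracle returns values of $f$ but no derivatives. Bollapragada,
Karamanli, and Wild \cite{BKW} approximate $\nabla F$ by forward differences
along $N$ directions, and let a norm condition decide how many realizations of
$\zeta$ to average. They allow standard finite differences (FD), Gaussian
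smoothing (GS), sphere smoothing (SS), randomized coordinates (RC), and
randomized subspaces (RS). Their main result \cite[Theorem~3.5]{BKW} states that
each method converges linearly, at an explicit rate, to an explicit neighborhood
of the solution, and that neither depends on the noise level.

The proof in \cite{BKW} bounds the expected decrease of $F$ in terms of the bias
of the estimator and its variance over the directions, and then splits into five
cases. GS and SS require the covariance estimates of
\cite[Lemmas~2.4 and~2.9]{BCCS}, which rest on matrix-valued moment identities.
RC requires a variance computation for sampling without replacement, and RS has
an argument of its own. Another five calculations bound the sample sizes.

These calculations can be avoided. Every one of the estimators is an average of
identically distributed vectors that are either orthogonal or independent. The
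cross terms in its second moment therefore contribute at most the squared norm of
its mean, and this quantity is absorbed when we complete the square in the
descent inequality. What remains involves one direction, and is controlled by
Taylor's inequality and the moments of the length of that direction.

\subsection{Literature Review}
The tools we use are elementary and have appeared before. We record their
sources here.

\paragraph{Gradient Estimation Techniques.}
Duchi et al.\ \cite[proof of Corollary~2]{DJWW} reduced the second moment of an
average over independent directions to that of one direction, which they split
into a linear part and a Taylor remainder. Rando et al.\ \cite{RMRV} compared
orthogonal with independent spherical directions through the cross terms that we
use in Lemma~\ref{lem:reduction}. The mean of a smoothing estimator was expressed
as an averaged gradient by Flaxman et al.\ \cite{FKM} and by Nesterov and
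Spokoiny \cite{NS}. The resulting bias bounds, which we prove again, appear in
Berahas et al.\ \cite{BCCS}. Absorbing the squared mean of a biased estimator in
the descent inequality is the device behind Lemma~2 of Ajalloeian and Stich
\cite{AS}, and the final recursion is the usual one under the
Polyak--\L{}ojasiewicz inequality \cite{KNS}.

General frameworks have been given by Kozak et al.\ \cite{KMRTV} for orthogonal
directions and by Ye et al.\ \cite{YCC} for sketching matrices. The recent review
of Berahas et al.\ \cite{BCS} derives fixed-step results from a common descent
inequality, and treats orthonormal and independent directions as separate
examples.

\paragraph{Adaptive Sampling.}
The norm condition goes back to Carter \cite{Carter}, and Byrd et al.\
\cite{BCNW} used it to select sample sizes. Bollapragada and Wild \cite{BW}
applied it to the FD estimator. Apart from \cite{BKW}, the work closest to ours
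is that of Bollapragada and Karamanli \cite{BK} on central differences and
nonconvex objectives. It retains both five-case analyses, as well as an extra
factor of $d$ in the sample sizes of the smoothing methods.

\subsection{Contributions}
\begin{enumerate}
\item We prove the convergence results \cite[Theorems~3.5 and~3.6]{BKW} for all
five methods and all three norm conditions by one calculation
(Theorem~\ref{thm:main}), with equal or smaller constants. It rests on two short
lemmas, and no result of the papers cited above is assumed.
\item From the same two lemmas we obtain the iteration and sample complexities
\cite[Theorems~3.8 and~3.10]{BKW}. For GS and SS our sample complexity bound is
smaller by a factor of $d$ (Theorem~\ref{thm:sample}). Linear dependence on $d$
is known for smoothing methods with fixed sample sizes \cite{DJWW}; we show that
it also holds under the norm conditions.
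\end{enumerate}

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean. We call $h:\R^d\to\R$ \emph{$L_h$-smooth} if
$\nabla h$ is Lipschitz with constant $L_h$. Such a function satisfies Taylor's
inequality
\begin{equation}\label{eq:taylor}
  |h(y)-h(x)-\nabla h(x)^T(y-x)|\le \tfrac{L_h}{2}\|y-x\|^2
  \qquad \forall x,y\in\R^d.
\end{equation}
We write $\E_k$ for expectation given everything that precedes iteration $k$, and
$\Delta_k:=F(x_k)-F(x^*)$, where $x^*$ minimizes $F$.

\subsection{Organization of the Paper}
Section~\ref{sec:framework} describes the methods and assumptions.
Section~\ref{sec:theory} proves convergence and then the complexity bounds, and
Section~\ref{sec:final} comments on the scope of the argument.

\section{Algorithmic Framework}\label{sec:framework}

We recall the framework of \cite{BKW} for \eqref{eq:problem}. Fix a radius
$\nu>0$. For a point $x$, directions $T=(u_1,\dots,u_N)$, and a function $h$, let
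\begin{equation}\label{eq:estimator}
  Y_j[h]:=\lambda\,\frac{h(x+\nu u_j)-h(x)}{\nu}\,u_j,
  \qquad
  G[h]:=\frac1N\sum_{j=1}^N Y_j[h],
\end{equation}
where $\lambda/N$ is the scaling coefficient denoted by $\gamma_k$ in \cite{BKW}.
At iteration $k$ we take $x=x_k$ and $T=T_k$. Given a sample $S_k$ of
realizations of $\zeta$, we set
\[
  g_{\zeta,T_k}:=G[f(\cdot,\zeta)],\qquad
  g_{S_k,T_k}:=\frac1{|S_k|}\sum_{\zeta\in S_k}g_{\zeta,T_k},\qquad
  g_{T_k}:=G[F],\qquad
  g_k:=\E_k[g_{T_k}].
\]
Starting from any $x_0\in\R^d$, the iterates are
\begin{equation}\label{eq:iter}
  x_{k+1}=x_k-\alpha\, g_{S_k,T_k}.
\end{equation}

\begin{assum}\label{as:sampling}
The directions $T_k$ are drawn independently of the past. The size $|S_k|$ is
determined by the past and $T_k$. Given these, $S_k$ consists of independent
copies of $\zeta$.
\end{assum}

\subsection{Gradient Estimation Methods}

Table~\ref{tbl:methods} defines the methods. RS selects $N\le d$ vectors,
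uniformly and without replacement, from a random orthonormal basis with any
distribution. RC is the case of the canonical basis. FD is RC with $N=d$, since
the order of the directions does not affect $G[h]$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{The methods and their constants. The number $n$ fixes the step size,
$m$ and $q$ are moments, and $c$ bounds the bias.}
\label{tbl:methods}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Method & $u_1,\dots,u_N$ & $\lambda$ & $n$ & $m$ & $q$ & $c$\\ \hline
FD, RC, RS & orthonormal, as above & $d$ & $d$ & $d$ & $d^2$ & $d/4$\\
GS & i.i.d.\ $\mathcal N(0,I)$ & $1$ & $N+4.5d$ & $d+2$ & $d(d+2)(d+4)$ & $d$\\
SS & i.i.d.\ uniform on the unit sphere & $d$ & $N+4.5d$ & $d$ & $d^2$ & $1$\\
\hline
\end{tabular}
\end{table}

In each row the $u_j$ have a common distribution, that of $u=Rs$, where the
length $R$ and the unit vector $s$ are independent and
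\begin{equation}\label{eq:moments}
  \E[ss^T]=I/d,\qquad \lambda\E[R^2]=d,\qquad
  \lambda^2\E[R^4]=md,\qquad \lambda^2\E[R^6]=q.
\end{equation}
Indeed, $s$ is uniform on the sphere or on an orthonormal basis. We have $R=1$
except for GS, where $R^2$ is chi-squared with first three moments $d$, $d(d+2)$,
and $d(d+2)(d+4)$. The table also shows that
\begin{equation}\label{eq:n}
  \max\{N,m\}\le n\le 5.5\max\{N,d\}.
\end{equation}

\subsection{Adaptive Sampling}

The regularity assumptions are those of \cite{BKW}.

\begin{assum}\label{as:smooth}
$F$ is $L$-smooth and each $f(\cdot,\zeta)$ is $L_f$-smooth.
\end{assum}

\begin{assum}\label{as:variance}
For some $\beta_1,\beta_2\ge0$ and all $x$,
$\E_\zeta\|\nabla f(x,\zeta)-\nabla F(x)\|^2\le\beta_1\|\nabla F(x)\|^2+\beta_2$.
\end{assum}

\begin{assum}\label{as:pl}
For some $\mu\in(0,L]$ and all $x$, $\|\nabla F(x)\|^2\ge2\mu(F(x)-F(x^*))$.
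\end{assum}

The last inequality is the form in which \cite{BKW} assumes strong convexity. By
\eqref{eq:taylor} with $y=x-\nabla F(x)/L$, the requirement $\mu\le L$ is
automatic unless $F$ is constant.

To state the three norm conditions of \cite{BKW}, fix $\theta>0$ and let
\[
  V_k:=\E_\zeta\|g_{\zeta,T_k}-g_{T_k}\|^2,\qquad M_k:=\E_k\|g_{T_k}\|^2,
\]
where $\E_\zeta$ keeps $x_k$ and $T_k$ fixed.

\begin{cond}\label{c1} $V_k/|S_k|\le\theta^2\|g_{T_k}\|^2$.\end{cond}
\begin{cond}\label{c2} $V_k/|S_k|\le\theta^2M_k$.\end{cond}
\begin{cond}\label{c3} $\E_k[V_k]/|S_k|\le\theta^2M_k$.\end{cond}

Given the past and $T_k$, the sample mean $g_{S_k,T_k}$ has expectation $g_{T_k}$
and mean squared deviation $V_k/|S_k|$. Each of the conditions therefore gives
\begin{equation}\label{eq:norm}
  \E_k[g_{S_k,T_k}]=g_k,\qquad
  \E_k\|g_{S_k,T_k}\|^2=M_k+\E_k\big[V_k/|S_k|\big]\le(1+\theta^2)M_k.
\end{equation}

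\section{Theoretical Results}\label{sec:theory}

We begin with two lemmas about \eqref{eq:estimator}. In both, $x$ is fixed, $h$
is any $L_h$-smooth function, $Y[h]:=Y_1[h]$, $u:=u_1=Rs$, and expectations are
over the directions.

\begin{lem}[Reduction to one direction]\label{lem:reduction}
Let $v:=\E[G[h]]=\E[Y[h]]$. Then
\[
  \frac dN\|v\|^2\;\le\;\frac1N\E\|Y[h]\|^2\;\le\;\E\|G[h]\|^2
  \;\le\;\frac1N\E\|Y[h]\|^2+\|v\|^2 .
\]
\end{lem}
\begin{proof}
Since $Y[h]$ is parallel to $s$, the Cauchy--Schwarz inequality and
\eqref{eq:moments} give
\[
  \|v\|^2=\E\big[v^TY[h]\big]\le\E\big[|v^Ts|\,\|Y[h]\|\big]
  \le\frac{\|v\|}{\sqrt d}\big(\E\|Y[h]\|^2\big)^{1/2},
\]
which proves the first inequality. For the other two, expand the square:
\[
  \E\|G[h]\|^2=\frac1N\E\|Y[h]\|^2
  +\frac1{N^2}\sum_{i\ne j}\E\big[Y_i[h]^TY_j[h]\big].
\]
Each term of the sum is $0$ for orthogonal directions and $\|v\|^2$ for
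independent ones.
\end{proof}

\begin{lem}[One direction]\label{lem:one}
We have
\[
  \E\|Y[h]\|^2\le 2m\|\nabla h(x)\|^2+\tfrac12\,qL_h^2\nu^2
  \qquad\text{and}\qquad
  \|\E[Y[h]]-\nabla h(x)\|^2\le cL_h^2\nu^2 .
\]
\end{lem}
\begin{proof}
Let $r(y):=h(y)-h(x)-\nabla h(x)^T(y-x)$, so that
\[
  Y[h]=\lambda R^2ss^T\nabla h(x)+Y[r].
\]
By \eqref{eq:moments}, the first term has mean $\nabla h(x)$ and second moment
$m\|\nabla h(x)\|^2$. By \eqref{eq:taylor}, $\|Y[r]\|\le\lambda L_h\nu R^3/2$,
and hence $\E\|Y[r]\|^2\le qL_h^2\nu^2/4$. The first claim follows from
$\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.

It remains to bound the bias $\E[Y[r]]$. For FD, RC, and RS, the first inequality
of Lemma~\ref{lem:reduction}, applied to $r$, gives
$\|\E[Y[r]]\|^2\le qL_h^2\nu^2/(4d)=cL_h^2\nu^2$. For GS and SS, put
$\psi(w):=r(x+\nu w)/\nu$, so that $\|\nabla\psi(w)\|\le L_h\nu\|w\|$.
Integration by parts gives
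\[
  \E[Y[r]]=\lambda\E[\psi(u)u]=\E[\nabla\psi(w)].
\]
For GS, $w\sim\mathcal N(0,I)$, and there is no boundary term because $\psi$
grows at most quadratically. For SS, $w$ is uniform in the unit ball, and the
identity is the divergence theorem, the area of the sphere being $d$ times the
volume of the ball. In both cases
$\|\E[Y[r]]\|^2\le L_h^2\nu^2\E\|w\|^2\le cL_h^2\nu^2$.
\end{proof}

\subsection{Convergence Analysis}

We can now prove the main theorem. The step size below is the one prescribed in
\cite[Table~3.1]{BKW}.

\begin{thm}[Linear convergence]\label{thm:main}
Suppose that Assumptions~\ref{as:sampling}--\ref{as:pl} hold and that every
$|S_k|$ satisfies Condition~\ref{c1}, \ref{c2}, or~\ref{c3}. For any of the five
methods, let
\[
  \alpha:=\frac{N}{4(1+\theta^2)Ln},\qquad
  \rho:=\frac{\mu\alpha}{2},\qquad
  \eta:=\frac{L^2\nu^2}{\mu}\Big(c+\frac{q}{8n}\Big).
\]
Then the iterates \eqref{eq:iter} satisfy
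\begin{equation}\label{eq:main}
  \E[\Delta_k]\le z_k:=(1-\rho)^k(\Delta_0-\eta)+\eta\qquad\forall k\ge0 .
\end{equation}
Moreover, for each $k$ and each $p\in(0,1]$, we have $\Delta_k\le z_k/p$ with
probability at least $1-p$.
\end{thm}
\begin{proof}
Taking $h=F$ and $x=x_k$ in the lemmas, we obtain
\begin{align*}
  \E_k[\Delta_{k+1}]-\Delta_k
  &\le-\alpha\nabla F(x_k)^Tg_k+\frac{\alpha N}{8n}M_k\\
  &\le-\alpha\nabla F(x_k)^Tg_k+\frac\alpha2\|g_k\|^2
      +\frac{\alpha}{8n}\E_k\|Y[F]\|^2\\
  &=-\frac\alpha2\|\nabla F(x_k)\|^2+\frac\alpha2\|g_k-\nabla F(x_k)\|^2
      +\frac{\alpha}{8n}\E_k\|Y[F]\|^2\\
  &\le-\frac\alpha4\|\nabla F(x_k)\|^2
      +\frac{\alpha L^2\nu^2}{2}\Big(c+\frac q{8n}\Big)\\
  &\le-\rho\Delta_k+\rho\eta,
\end{align*}
where the first inequality uses \eqref{eq:taylor}, \eqref{eq:norm}, and the value
of $\alpha$; the second uses Lemma~\ref{lem:reduction} and $N\le n$; the third
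uses Lemma~\ref{lem:one} and $m\le n$; and the last uses Assumption~\ref{as:pl}.
Thus $\E[\Delta_{k+1}]-\eta\le(1-\rho)(\E[\Delta_k]-\eta)$. Since
$0<\rho\le1/8$, induction gives \eqref{eq:main}. The last claim is Markov's
inequality for $\Delta_k\ge0$.
\end{proof}

Table~\ref{tbl:conv} evaluates $\rho$ and $\eta$ from Table~\ref{tbl:methods}.
The rates are those of \cite[Table~3.2]{BKW}, and the neighborhoods are no
larger, term by term. As $z_k$ is nondecreasing in $\eta$,
Theorem~\ref{thm:main} contains \cite[Theorems~3.5 and~3.6]{BKW}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.9}
\caption{Rates and neighborhoods. As in \cite{BKW},
$\Omega_3:=\frac{\mu}{8(1+\theta^2)L}$ and $\Omega_4:=\frac{3L^2\nu^2d}{8\mu}$,
so that $\rho=\frac Nn\Omega_3$ and $\eta=\frac{8cn+q}{3dn}\Omega_4$.}
\label{tbl:conv}
\begin{tabular}{|c|c|c|c|}
\hline
Method & Rate $\rho$ & Neighborhood $\eta$ & Neighborhood in \cite{BKW}\\ \hline
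FD & $\Omega_3$ & $\Omega_4$ & $\Omega_4$\\
GS & $\frac{N}{N+4.5d}\Omega_3$
   & $\frac{(16/3)N+24d+(2/3)(d+2)(d+4)}{2N+9d}\Omega_4$
   & $\frac{8N+24d+(d+2)(d+4)}{2N+9d}\Omega_4$\\
SS & $\frac{N}{N+4.5d}\Omega_3$
   & $\frac{(16/3)N+24d+(2/3)d^2}{(2N+9d)d}\Omega_4$
   & $\frac{8N+24d+d^2}{(2N+9d)d}\Omega_4$\\
RC, RS & $\frac Nd\Omega_3$ & $\Omega_4$ & $\Omega_4$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The probability bound holds for each fixed $k$, which is also what the proof of
\cite[Theorem~3.6]{BKW} establishes. It cannot hold for all $k$ on a single
event. For GS with $d=N=1$ and $f(x,\zeta)=x^2/2$, the update is
$x_{k+1}=(1-\alpha u^2)x_k-\alpha\nu u^3/2$. A large $u$ with the sign of $x_k$
takes $|x_{k+1}|$ above any given level, with probability bounded below
independently of $x_k$. The iterates are therefore almost surely unbounded.
\end{remark}

\subsection{Complexity Analysis}

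Fix an accuracy $\epsilon>0$ and a failure probability $p\in(0,1]$, and take
$\nu$ small enough that
\begin{equation}\label{eq:radius}
  \eta\le\epsilon p/2 .
\end{equation}
The radii $\hat\nu$ of \cite[Table~3.3]{BKW} qualify, since they make the last
column of Table~\ref{tbl:conv} equal to $\epsilon p/2$. As in \cite{BKW}, order
estimates refer to small $\epsilon p$ and treat $\theta$, $\beta_1$, $\beta_2$,
$\Delta_0$, and $L_f/L$ as constants.

\subsubsection{Iteration Complexity}

\begin{thm}[Iteration complexity]\label{thm:iter}
Under the hypotheses of Theorem~\ref{thm:main} and \eqref{eq:radius}, for each
\[
  k\ge\mathcal K(\epsilon):=
  \Big\lceil\frac1\rho\log\Big(1+\frac{2\Delta_0}{\epsilon p}\Big)\Big\rceil
  =\bigO\Big(\frac{\max\{N,d\}}{N}\,\frac L\mu\log\frac1{\epsilon p}\Big)
\]
we have $\Delta_k\le\epsilon$ with probability at least $1-p$.
\end{thm}
\begin{proof}
For such $k$ we have $z_k\le e^{-\rho k}\Delta_0+\eta\le\epsilon p$, so
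Theorem~\ref{thm:main} applies. The order estimate follows from \eqref{eq:n}.
\end{proof}

\subsubsection{Sample Complexity}

As in the proof of \cite[Lemma~3.9]{BKW}, we now let $|S_k|$ be the least
positive integer that satisfies Condition~\ref{c2}, or the least that satisfies
Condition~\ref{c3}. Note that Lemma~\ref{lem:one} gives
$\|g_k-\nabla F(x_k)\|^2\le\mu\eta$, and hence
\begin{equation}\label{eq:grad}
  \|\nabla F(x_k)\|^2\le2\|g_k\|^2+2\mu\eta .
\end{equation}

\begin{lem}\label{lem:size}
Under the hypotheses of Theorem~\ref{thm:main}, if $g_k\ne0$, then
$\E_k|S_k|\le b_1+b_2/\|g_k\|^2$, where
\[
  b_1:=1+\frac{88(1+\beta_1)}{\theta^2},\qquad
  b_2:=\frac{22}{\theta^2}\Big(2\beta_2
       +\Big(4+4\beta_1+\frac{L_f^2}{L^2}\Big)\mu\eta\Big).
\]
Under Condition~\ref{c3}, the bound holds for $|S_k|$ itself.
\end{lem}
\begin{proof}
Minimality gives $\E_k|S_k|\le1+\E_k[V_k]/(\theta^2M_k)$ under either condition,
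and under Condition~\ref{c3} the size $|S_k|$ is determined by $x_k$. For the
denominator, Lemma~\ref{lem:reduction}, Jensen's inequality, and \eqref{eq:n}
give
\begin{equation}\label{eq:lower}
  M_k\ge\max\Big\{\frac dN,1\Big\}\|g_k\|^2\ge\frac{n}{5.5N}\|g_k\|^2 .
\end{equation}
For the numerator, we have
\begin{align*}
  \E_k[V_k]
  &\le\E_\zeta\E_k\|G[f(\cdot,\zeta)]\|^2\\
  &\le\Big(\frac{2m}N+2\Big)\E_\zeta\|\nabla f(x_k,\zeta)\|^2
      +\Big(\frac q{2N}+2c\Big)L_f^2\nu^2\\
  &\le\frac{4n}N\Big(\E_\zeta\|\nabla f(x_k,\zeta)\|^2
      +\frac{L_f^2}{L^2}\mu\eta\Big),
\end{align*}
where the first inequality bounds a variance by a second moment, the second
applies Lemmas~\ref{lem:reduction} and~\ref{lem:one} to $h=f(\cdot,\zeta)$, and
the third uses $\max\{N,m\}\le n$. Finally, Assumption~\ref{as:variance} and
\eqref{eq:grad} give
\[
  \E_\zeta\|\nabla f(x_k,\zeta)\|^2
  \le2(1+\beta_1)\|\nabla F(x_k)\|^2+2\beta_2
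  \le4(1+\beta_1)(\|g_k\|^2+\mu\eta)+2\beta_2 .
\]
On dividing by \eqref{eq:lower}, the factor $n/N$ cancels and the claim follows.
\end{proof}

Iteration $k$ costs $(N+1)|S_k|$ evaluations of $f$. The norm conditions can
demand arbitrarily large samples as $g_k\to0$, so the proof of
\cite[Theorem~3.10]{BKW} stops counting once
$\|g_k\|^2\le(\sqrt2-1)^2\mu\epsilon$. We use a slightly smaller threshold, and
so count every iteration counted there. Let
\[
  \tau:=\min\big\{\mathcal K(\epsilon),\
        \inf\{k:\|g_k\|^2\le\mu\epsilon/6\}\big\},\qquad
  \mathcal W(\epsilon):=(N+1)\sum_{k<\tau}|S_k| .
\]

\begin{thm}[Sample complexity]\label{thm:sample}
Under the hypotheses of Theorem~\ref{thm:iter}, we have $\Delta_\tau\le\epsilon$
with probability at least $1-p$. With the least sample sizes that satisfy
Condition~\ref{c3}, each of the five methods obeys
\begin{equation}\label{eq:work}
  \mathcal W(\epsilon)
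  \le(N+1)\Big(b_1+\frac{6b_2}{\mu\epsilon}\Big)\mathcal K(\epsilon)
  =\bigO\Big(\max\{N,d\}\,\frac L\mu\Big(1+\frac1{\mu\epsilon}\Big)
    \log\frac1{\epsilon p}\Big).
\end{equation}
With Condition~\ref{c2} instead, the same bound holds for
$\E[\mathcal W(\epsilon)]$.
\end{thm}
\begin{proof}
If $\tau<\mathcal K(\epsilon)$, then Assumption~\ref{as:pl}, \eqref{eq:grad}, and
\eqref{eq:radius} give $2\mu\Delta_\tau\le\mu\epsilon/3+\mu\epsilon$, so
$\Delta_\tau\le\epsilon$. The first claim thus follows from
Theorem~\ref{thm:iter}. The event $\{k<\tau\}$ is determined by $x_0,\dots,x_k$,
and on it $\|g_k\|^2>\mu\epsilon/6$. Summing the bound of Lemma~\ref{lem:size} on
these events over $k<\mathcal K(\epsilon)$ gives the inequality in
\eqref{eq:work}, pathwise or in expectation. The order estimate follows from
$b_1=\bigO(1)$ and $b_2=\bigO(1+\mu\epsilon)$.
\end{proof}

\begin{table}[ht]
\centering
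\renewcommand{\arraystretch}{1.9}
\caption{Sample complexities. As in \cite{BKW},
$\Omega_7:=\frac{dL}{\mu}\log\frac1{\epsilon p}$ and
$\Omega_8:=\frac{\Omega_7}{\mu\epsilon}$.}
\label{tbl:work}
\begin{tabular}{|c|c|c|}
\hline
Method & Theorem~\ref{thm:sample} & \cite[Theorem~3.10]{BKW}\\ \hline
FD, RC, RS & $\bigO(\Omega_7+\Omega_8)$ & $\bigO(\Omega_7+\Omega_8)$\\
GS, SS & $\bigO\big(\frac{\max\{N,d\}}{d}(\Omega_7+\Omega_8)\big)$
 & $\bigO\big(\frac{\max\{N,d\}^2d}{\max\{N,d^2\}}\Omega_7
   +\max\{N,d\}\,\Omega_8\big)$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Since $\max\{N,d^2\}\le d\max\{N,d\}$, each term of the bound for GS and SS in
Table~\ref{tbl:work} improves by a factor of at least $d$. For $N\le d$, all five
methods have the same bound. The gain comes from Lemma~\ref{lem:reduction}, which
produces the same factor $n/N$ in the numerator and the denominator of the sample
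size. For these two methods, \cite{BKW} bounds the denominator by Jensen's
inequality alone, and bounds the numerator without using the averaging over
directions.
\end{remark}

\section{Final Remarks}\label{sec:final}

We have derived the convergence and complexity theorems of \cite{BKW} from one
reduction and two estimates for a single difference quotient. The argument
applies to any identically distributed directions that are orthogonal or
independent and have the form $Rs$ described at \eqref{eq:moments}. For such
directions, Theorem~\ref{thm:main} holds with $n=\max\{N,m\}$ and $c=q/(4d)$.
Integration by parts served only to obtain the bias constants for GS and SS that
the neighborhoods of \cite{BKW} require. Like the original theorems, our results
concern the exact norm conditions. They do not cover the practical test of
\cite{BKW}, in which the expectations are replaced by sample estimates.

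\end{document}
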